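\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Root-$nq$ Estimation in Generalized Co-sparse Factor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous, binary and count outcomes are often modeled jointly so that they can share information about a few latent predictors. For generalized co-sparse factor regression (GOFAR), the existing guarantee is $\sqrt n$-consistency in fixed dimension, which shows no gain from this sharing. An estimator is proposed that reduces the bias of each marginal fit to an exponentially small level and then pools the fits. When $q$ outcomes carry signal, $s_u$ of $p$ predictors are active and the singular values are well separated, each left singular vector is estimated at the minimax rate $\{s_u\log(ep/s_u)/(nq)\}^{1/2}$. The bound is non-asymptotic and allows $p\gg n$, missing outcomes and unknown dispersions. For bounded $p$, the minimax rate is determined at every level of outcome sparsity, with $q$ as large as $e^{cn}$. An example with binary outcomes shows that this range is sharp up to the constant $c$. By contrast, the unit-rank likelihood estimator can stall at an error of order $1/n$, and sequential extraction can be inconsistent in every non-Gaussian family.
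\end{abstract}

\section{Introduction}

Many studies record far more outcomes than subjects. A sequencing experiment may report counts for thousands of genes in a few dozen samples, and a clinical cohort may combine laboratory values with a long list of binary diagnoses. If the outcomes depend on the predictors through the same few linear combinations, then every outcome is informative about these combinations. With $n$ subjects and $q$ outcomes, one may hope to estimate them with an error of order $(nq)^{-1/2}$. Our objective is to determine when this is possible for outcomes of mixed types.

For continuous outcomes, much is known about regression with a sparse singular value decomposition (SVD). \citet{ccs} and \citet{mdc} gave fixed-dimensional asymptotics. High-dimensional bounds are available for the coefficient matrix \citep{mms} and for its layers \citep{sofar,cdxz}, and \citet{sofari} developed inference for the left factors. In the Gaussian denoising model, \citet{cz} showed that the left and right singular subspaces can have very different minimax rates. All of these results concern models that are linear in the unknown matrix.

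For non-Gaussian outcomes, \citet{luo} and \citet{fgz} bounded the error of the whole matrix. Recent work on inference treats related models with unobserved factors \citep{hg,ouyang}. The closest work is that of \citet{gofar}, who introduced generalized co-sparse factor regression (GOFAR). Their Theorem 4.1 states that sequential and parallel unit-rank extraction are $\sqrt n$-consistent for fixed $p$ and $q$. A bound on the whole matrix cannot improve this rate for the left singular vectors: with $q$ active outcomes, the matrix error is at least of order $\sqrt{q/n}$, while the singular values are of order $\sqrt q$.

The obstacle is an incidental parameter problem \citep{ns}. Each outcome has its own intercept and loadings. Under a nonlinear link, estimating them creates a bias of order $1/n$ that does not average out over the outcomes. Corrections of a fixed order \citep{wl,hn,bjw} address the case where $q$ is at most a fixed power of $n$. Exponentially small bias is known for some special functionals, such as average effects in panel logit models \citep{ddl}.

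We construct a correction whose order may be proportional to $n$. It applies to fixed designs and to all canonical exponential families. It leads to a finite-sample strengthening of the GOFAR theorem, in which the left singular vectors attain the pooled rate. We prove a matching lower bound, and we show that the restriction $\log q\lesssim n$ cannot be removed. We also show that the unit-rank likelihood estimator does not attain this rate, and that the sequential half of the original theorem is false as stated. To our knowledge, the minimax rate for the left singular vectors was not previously known for binary or count outcomes with $q\gg n$.

Several ingredients come from earlier work. Estimating the terms of a Taylor series by products of independent subsample estimates is an established device in functional estimation \citep{zlz,kl}. Tree expansions of an inverse function are classical \citep{bcw}. What is needed here in addition is unbiasedness given the design, because all the outcomes share that design. Different subsamples then estimate different nonlinear functions of the parameter, and our recursion is built for that situation. The screening rule and the corresponding part of the lower bound follow the analysis of sparse quadratic functionals by \citet{cct}. The impossibility result uses moment matching, as in \citet{lns}.

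Section \ref{sec:model} sets up the model and Section \ref{sec:est} describes the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:dis} discusses their limits. The proofs are collected in the Supplementary Material.

\section{Generalized Co-Sparse Factor Regression with Many Outcomes}\label{sec:model}

Let $\B X\in\mathbb R^{n\times p}$ contain the predictors and $\B Z\in\mathbb R^{n\times p_z}$ the control variables, with rows $\B x_i\T$ and $\B z_i\T$. The first column of $\B Z$ is the intercept. Outcome $j\in\{1,\dots,q\}$ is observed for the subjects in a set $\Omega_j$. The design and these sets are nonrandom. The model is
\begin{equation}\label{eq:model}
y_{ij}=b_j'(\theta_{ij}^*)+e_{ij},\qquad
\theta_{ij}^*=o_{ij}+\B z_i\T\bs\beta_j^*+\B x_i\T\B c_j^*,\qquad i\in\Omega_j,
\end{equation}
where $b_j$ is a known cumulant function, $o_{ij}$ is a known offset and $\E e_{ij}=0$. The leading case is the exponential dispersion family, with density
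\begin{equation}\label{eq:edf}
\exp[\{y\theta_{ij}^*-b_j(\theta_{ij}^*)\}/\phi_j]
\end{equation}
with respect to a measure that may depend on $j$ and $\phi_j$.

Put $\bs\Gamma=\B X\T\B X/n$. The matrix $\B C^*=[\B c_1^*,\dots,\B c_q^*]$ has the decomposition
\[
\B C^*=\sum_{k=1}^{r^*}d_k^*\B u_k^*\B v_k^{*\rm T},\qquad
\B U^{*\rm T}\bs\Gamma\B U^*=\B V^{*\rm T}\B V^*=\B I_{r^*},\qquad d_1^*\ge\dots\ge d_{r^*}^*>0 .
\]
We assume that $\B U^*$ has at most $s_u$ nonzero rows and $\B V^*$ has at most $s_v$. The bounds $1\le s_u\le p$ and $1\le s_v\le q$ are given, and the rank is unknown. With $d_0^*=\infty$ and $d_k^*=0$ for $k>r^*$, define the gaps
\[
\delta_k=\min(d_{k-1}^{*2}-d_k^{*2},\ d_k^{*2}-d_{k+1}^{*2}).
\]
Our starting point is the identity
\begin{equation}\label{eq:M}
\B M^*:=\sum_{j=1}^q\B c_j^*\B c_j^{*\rm T}=\sum_{k=1}^{r^*}d_k^{*2}\B u_k^*\B u_k^{*\rm T}.
\end{equation}
The left singular vectors are thus determined by a sum over the outcomes. Independent errors in the summands average out, so the main task is to control their bias.

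Let $\cS$ be the family of subsets of $\{1,\dots,p\}$ of size $\min(2s_u,p)$, and set
\begin{gather*}
a=p_z+\min(2s_u,p),\qquad m=2+\log|\cS|,\qquad \ell=a+m,\\
N=\lceil\log_2(nq)\rceil,\qquad \psi=s_v\log(1+\sqrt q/s_v).
\end{gather*}
Note that $\psi\le\sqrt q$, and that $\ell\asymp s_u\log(ep/s_u)$ when $p_z$ is bounded. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{L^x}=(\E\|\cdot\|^x)^{1/x}$.

\section{Debias-and-Pool Estimation Procedure}\label{sec:est}

The first two steps treat one outcome $j$ and one set $S\in\cS$ at a time, so we suppress these indices. Write $\B w_i=(\B z_i\T,\B x_{i,S}\T)\T\in\mathbb R^a$ and $\theta_i(\bs\gamma)=o_i+\B w_i\T\bs\gamma$. Let $T=T_j$ be a compact interval known to contain the natural parameters of the outcome.

\subsection{Blocks and Pilot Estimate}\label{sec:blocks}

We divide $\Omega_j$ into $J=14N$ groups with similar Gram matrices. The subjects are assigned one at a time, each to a group that minimizes
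\begin{equation}\label{eq:pot}
\sum_{g=1}^J\Big\|\sum_{i\text{ assigned}}\big(1\{i\text{ is in group }g\}-1/J\big)\B w_i\B w_i\T\Big\|^2 .
\end{equation}
We keep the $7N$ groups with the smallest final summands and merge them into disjoint blocks $B_0,B_1,\dots,B_N,B_1',\dots,B_N'$. Block $B_0$ receives $N$ groups, and each of $B_h$ and $B_h'$ receives $\lceil N/h^2\rceil$. This is possible because $\sum_{h\le N}\lceil N/h^2\rceil\le3N$.

The pilot estimate $\wt{\bs\gamma}$ solves the convex problem
\begin{equation}\label{eq:pilot}
\min_{\bs\gamma}\sum_{i\in B_0}\{b(\theta_i(\bs\gamma))-y_i\theta_i(\bs\gamma)\}
\quad\text{s.t.}\quad\theta_i(\bs\gamma)\in T\text{ for all }i\in\Omega_j .
\end{equation}
If the problem is infeasible, all estimates for this pair $(j,S)$ are set to zero. Put $\wt\theta_i=\theta_i(\wt{\bs\gamma})$.

\subsection{Bias Correction of High Order}

For $h=1,\dots,N$ and $t\ge2$, let $\B H_h=\sum_{i\in B_h}b''(\wt\theta_i)\B w_i\B w_i\T$ and
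\begin{align*}
\B g_h&=\B H_h^{-1}\sum_{i\in B_h}\B w_i\{y_i-b'(\wt\theta_i)\},\\
F_{h,t}[\bs\omega_1,\dots,\bs\omega_t]&=\B H_h^{-1}\sum_{i\in B_h}\B w_i\,\frac{b^{(t+1)}(\wt\theta_i)}{t!}\,(\B w_i\T\bs\omega_1)\cdots(\B w_i\T\bs\omega_t).
\end{align*}
Set $\B G_{h,1}=\B g_h$. For $\nu\ge2$ and $h+\nu-1\le N$, define
\begin{equation}\label{eq:rec}
\B G_{h,\nu}=-\sum_{t=2}^{\nu}\ \sum_{\nu_1+\dots+\nu_t=\nu}
F_{h,t}\big[\B G_{h,\nu_1},\B G_{h+\nu_1,\nu_2},\dots,\B G_{h+\nu_1+\dots+\nu_{t-1},\nu_t}\big],
\end{equation}
where $\nu_1,\dots,\nu_t$ are positive integers. The corrected estimate is
\begin{equation}\label{eq:corr}
\wh{\bs\gamma}=\wt{\bs\gamma}+\sum_{\nu=1}^N\B G_{1,\nu}
=\wt{\bs\gamma}+\B g_1-F_{1,2}[\B g_1,\B g_2]+\cdots .
\end{equation}
The arguments in \eqref{eq:rec} use disjoint runs of blocks. Hence $\B G_{h,\nu}$ is linear in each of $\B g_h,\dots,\B g_{h+\nu-1}$. A second estimate $\wh{\bs\gamma}'$ is obtained from the same pilot and the blocks $B_h'$.

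The recursion takes polynomial time. For subject $i$, let $\pi_i(h,\nu,t)$ be the sum, over $\nu_1+\dots+\nu_t=\nu$, of the products of the $t$ inner products with $\B w_i$ that appear in \eqref{eq:rec}. These numbers can be tabulated in increasing order of $\nu$, since $\pi_i(h,\nu,t)=\sum_{\nu_1}(\B w_i\T\B G_{h,\nu_1})\,\pi_i(h+\nu_1,\nu-\nu_1,t-1)$.

\subsection{Pooling and Extraction of the Layers}

Let $\wt{\B c}_j,\wh{\B c}_j,\wh{\B c}_j'\in\mathbb R^p$ be the predictor parts of the three estimates, padded with zeros. If $s_v^2\ge q$, put $\chi_j=1$. Otherwise put
\[
\chi_j=1\{\|\wt{\B c}_j\|>\tau\},\qquad\tau^2=A\{a+m\log(q/s_v^2)\}/n,
\]
where $A$ is a large constant. The estimate of \eqref{eq:M} based on $S$ is
\begin{equation}\label{eq:MS}
\wh{\B M}_S=\frac12\sum_{j=1}^q\chi_j\big(\wh{\B c}_j\wh{\B c}_j'^{\rm T}+\wh{\B c}_j'\wh{\B c}_j\T\big).
\end{equation}
Algorithm \ref{alg} selects a set of predictors whose estimate changes least when further predictors are added.

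\begin{algorithm}[ht]
\caption{Debias-and-Pool Estimation}\label{alg}
\begin{enumerate}[(1)]
\item Compute $\wh{\B M}_S$ for every $S\in\cS$.
\item For each set $I$ of $s_u$ predictors, fix a member $S(I)\supseteq I$ of $\cS$. Let $\wh{\B M}^I$ equal $\wh{\B M}_{S(I)}$ on $I\times I$ and zero elsewhere. Choose $\wh I$ to minimize $\max_{S\in\cS,\,S\supseteq I}\|\wh{\B M}_S-\wh{\B M}^I\|$.
\item Write $\wh{\B M}^{\wh I}=\sum_{k=1}^{s_u}\wh\mu_k\wh{\B u}_k\wh{\B u}_k\T$, with $\wh\mu_1\ge\wh\mu_2\ge\cdots$ and $\bs\Gamma$-orthonormal vectors $\wh{\B u}_k$ supported on $\wh I$. Set $\wh d_k=\max(\wh\mu_k,0)^{1/2}$.
\item For each $j$, let $(\wh{\bs\beta}_j,\bar{\B c}_j)$ solve the analogue of \eqref{eq:pilot} with $B_0$ replaced by $\Omega_j$, over all $\B c\in\mathbb R^p$ with at most $s_u$ nonzero entries. Set $\check v_{jk}=\bar{\B c}_j\T\bs\Gamma\wh{\B u}_k$, and $\wh{\B v}_k=\check{\B v}_k/\wh d_k$ if $\wh d_k>0$.
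\end{enumerate}
\end{algorithm}

With $s_u=p$ there is no search over subsets, and for bounded $s_u$ the search has polynomial size. All the remaining work consists of convex programs and linear algebra.

\section{Theoretical Properties}\label{sec:theory}

We make the following assumptions for some constant $L\ge1$.
\begin{itemize}
\item[\textbf{B1}.] The errors $e_{ij}$ are independent, with $\E e_{ij}=0$ and $\E\exp(|e_{ij}|/L)\le2$.
\item[\textbf{B2}.] The entries of $\B X$ and $\B Z$ are at most $L$ in absolute value. For every $j$ and $S\in\cS$, the eigenvalues of $n^{-1}\sum_{i\in\Omega_j}\B w_i\B w_i\T$ and of $\bs\Gamma_{SS}$ lie in $[1/L,L]$.
\item[\textbf{B3}.] All $\theta_{ij}^*$ lie in $T_j$, whose length is in $[1/L,L]$, and $b_j''\ge1/L$ on $T_j$. On the complex $1/L$-neighborhood of $T_j$, the function $b_j$ is holomorphic and $|b_j''|\le L$.
\end{itemize}
Below, $K$ and $c$ are positive constants that depend only on $L$ and may change from line to line. The constant $A$ is also chosen as a function of $L$.

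Assumption B1 is the error condition of \citet{gofar}. Assumption B3 holds for any finite list of nondegenerate exponential families, with the $T_j$ fixed intervals in the interior of the natural parameter spaces. It replaces their global lower bound on $b_j''$, which fails for the Bernoulli and Poisson families unless the parameters are restricted. Unlike them, we assume bounded covariates and natural parameters. We do not need their orthogonality of $\B X$ and $\B Z$, known dispersions, or $\sqrt n$-consistent initial layers.

\subsection{Error Bounds}

\begin{theorem}\label{th:main}
Assume \textbf{B1}--\textbf{B3} and
\begin{equation}\label{eq:size}
a\ell(m+N)\le cn
\end{equation}
for a sufficiently small $c$. Define
\[
\Delta=\Big(\sum_{k=1}^{r^*}d_k^*\Big)\sqrt{\frac\ell n}+\frac{\sqrt m\,\ell\,\psi}{n}.
\]
With suitably chosen signs, the output of Algorithm \ref{alg} has the following properties.
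\begin{enumerate}[i.]
\item $\|\wh{\B u}_k-\B u_k^*\|_{L^2}\le K\Delta/\delta_k$ for every $k\le r^*$ with $\delta_k>0$.
\item $\big\|\max_{k\le s_u}|\wh d_k^{\,2}-d_k^{*2}|\big\|_{L^2}\le K\Delta$. This includes the indices $k>r^*$.
\item Let $0\le x\le\log n$ and $\eta=K\{(\ell+\log q+x)/n\}^{1/2}$. With probability at least $1-e^{-x}$, for all $j\le q$ and $k\le r^*$,
\[
\|\wh{\bs\beta}_j-\bs\beta_j^*\|\le\eta,\qquad
|\check v_{jk}-d_k^*v_{jk}^*|\le\eta+L\|\B c_j^*\|\,\|\wh{\B u}_k-\B u_k^*\|.
\]
\end{enumerate}
\end{theorem}

When the dimensions and parameters are fixed and the singular values are distinct, all these bounds are of order $n^{-1/2}$. This gives both conclusions of Theorem 4.1 of \citet{gofar}, whose second part concerns the squared singular values. The proof also allows $\bs\Gamma$ to be any known positive semidefinite matrix satisfying B2, such as a limiting Gram matrix.

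The gain appears when $q$ grows. Suppose that $r^*$ and $p_z$ are bounded and that $d_1^{*2}\asymp\delta_k\asymp q$, as when a fixed fraction of the outcomes have loadings of constant size on separated layers. Since $\psi\le\sqrt q$ and $m\ell\le n$, part i becomes
\begin{equation}\label{eq:head}
\|\wh{\B u}_k-\B u_k^*\|_{L^2}\lesssim\sqrt{\frac{s_u\log(ep/s_u)}{nq}} .
\end{equation}
For bounded $p$ and large $n$, condition \eqref{eq:size} only requires $\log q\le c'n$ for some $c'>0$.

Selection follows by hard thresholding. Thresholding $\wh d_k^{\,2}$ at a level much larger than $\Delta$ and much smaller than $d_{r^*}^{*2}$ recovers the rank with probability tending to one. The same argument recovers the support of $\B u_k^*$ if its nonzero entries are much larger than $\Delta/\delta_k$. By \eqref{eq:head}, such entries may be far too small to be detected from any single outcome. On the event in part iii, thresholding $\check{\B v}_k$ at $\eta$ removes every outcome with $\B c_j^*=\B0$.

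\subsection{Lower Bounds}

Let the outcomes be independent with densities \eqref{eq:edf}, known $\phi_j\in[1/L,L]$ and zero offsets. For $d>0$, let $\mathcal P(d)$ be the set of parameters with $r^*\le2$, sparsity bounds $s_u$ and $s_v$, natural parameters in the $T_j$, $d_1^*\le3d$ and $\delta_1\ge d^2$. Assumption B1 holds on this set after enlarging $L$. The minimax risk is
\[
\mathcal R(d)=\inf_{\wh{\B u}}\ \sup_{\mathcal P(d)}\ \E\min_{\pm}\|\wh{\B u}\pm\B u_1^*\| .
\]

\begin{theorem}\label{th:lower}
Assume \textbf{B2}, \textbf{B3} and \eqref{eq:size}. If $s_u,s_v\ge2$ and $d^2\le cs_v$, then
\[
\mathcal R(d)\ge c\min\Big\{1,\ \frac1d\sqrt{\frac{s_u\log(ep/s_u)}n}+\frac{\psi}{nd^2}\Big\}.
\]
\end{theorem}

Let $p_z$ be bounded. Theorems \ref{th:main} and \ref{th:lower} then match up to constants in two regimes. The first is bounded $p$, with any admissible $s_v$ and $d$. The second is arbitrary $p$ with $m\ell\psi^2\lesssim nd^2$, which includes \eqref{eq:head}. The next result shows that the upper limit on $q$ is also needed.

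We use the following \emph{three-group design}. Let $p=s_u=2$ and $\B Z=\B1_n$, with no missing entries. One third of the subjects take each of the predictor values
\[
\B x_{(1)}=(-1/\sqrt2,\sqrt{3/2})\T,\qquad\B x_{(2)}=(-1/\sqrt2,-\sqrt{3/2})\T,\qquad\B x_{(3)}=(\sqrt2,0)\T .
\]
Here $\bs\Gamma=\B I$ and $\B X\T\B Z=\B0$.

\begin{theorem}\label{th:range}
Consider the three-group design with Bernoulli outcomes, $T_j=[-1,1]$, $s_v=q$ and $d^2=q/11$. For every even $q\ge32e^{8n}$, we have $\mathcal R(d)\ge ce^{-4n}$.
\end{theorem}

For $q\ge e^{9n}$ and large $n$, this risk exceeds $(nq)^{-1/2}$ by a factor of at least $ce^{n/2}$. Under B1--B3, the pooled rate can therefore be guaranteed when $\log q/n$ is small, and cannot be guaranteed when it is large.

\subsection{Comparison with Unit-Rank Likelihood Estimation}

The first step of sequential GOFAR minimizes, over the intercepts and the matrices $\B C$ of rank one, a criterion of the form
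\begin{equation}\label{eq:gcure}
\sum_{i,j}\{b_j(\theta_{ij})-y_{ij}\theta_{ij}\}+\sum_{l,j}\lambda_{lj}|c_{lj}|+\lambda_0\|\B C\|^2 ,
\end{equation}
with nonnegative, possibly random penalties. When the fitted rank is one, parallel GOFAR solves the same problem.

\begin{proposition}\label{prop}
Consider the three-group design with $\phi_j=1$.
\begin{enumerate}[i.]
\item Let all outcomes be Poisson with group means $(1/4,1,1/2)$, so that $r^*=1$ and $d_1^{*2}\asymp q$. Suppose that $q/n\to\infty$ and $\log q=o(n)$. There is a $c_1>0$ such that, with probability tending to one, every stationary point of \eqref{eq:gcure} with zero penalty has $\min_\pm\|\wh{\B u}\pm\B u_1^*\|\ge c_1/n$.
\item Let $q=2$, and let both outcomes follow an exponential family whose cumulant function $b$ is not quadratic. There are fixed parameters with $d_1^*>d_2^*>0$, and a $c_2>0$, with the following property. If $\lambda_0+\lambda_{11}=o_p(n)$, then with probability tending to one, \eqref{eq:gcure} has no local minimizer whose matrix is within $c_2$ of $d_1^*\B u_1^*\B v_1^{*\rm T}$.
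\end{enumerate}
\end{proposition}

In part i, Algorithm \ref{alg} has error $O_p\{(nq)^{-1/2}\}=o_p(1/n)$. In part ii, the $(1,1)$ entry of the first layer is nonzero, so the penalties of \citet{gofar} satisfy $\lambda_0+\lambda_{11}=O_p(\sqrt n)$. Now take $b(\theta)=\theta^2/2+\log(1+e^\theta)$, which corresponds to the sum of independent Gaussian and Bernoulli variables. Initialize with the SVD of the unrestricted likelihood estimator. Their assumptions A1--A5 then all hold, so the sequential half of their theorem is false. The step that fails in their proof bounds one linear function of the perturbation from below by another. Such a bound holds for both signs of the perturbation only if the two functions agree. The underlying phenomenon is the bias caused by omitting an uncorrelated covariate from a nonlinear model \citep{gwp}.

\section{Discussion}\label{sec:dis}

Mixed and incomplete outcomes can be pooled to estimate their shared predictors at the root-$nq$ rate. Doing so requires control of the bias of the marginal fits, and for binary outcomes this control can break down once $q$ is exponential in $n$.

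Several questions remain. When $p$ grows, the second terms of our upper and lower bounds differ by the factor $\sqrt m\,\ell$. We do not claim that \eqref{eq:size} or the bound for the loadings has the best dependence on $s_u$. The subset search is exponential in $s_u$, and the sparsity bounds must be supplied. Sample splitting costs a constant factor, and we have not studied the numerical performance of the procedure. Finally, the gain from pooling relies on the conditional independence of the outcomes, which is part of the GOFAR model.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material}

\subsection{Auxiliary Results}

Assume B1--B3 and \eqref{eq:size} through Section \ref{sec:pfmain}. Put $n_0=n$ and $n_h=n/\min(h^2,N)$ for $1\le h\le N$.

\begin{lemma}\label{lem:blocks}
The eigenvalues of $\sum_{i\in B_h}\B w_i\B w_i\T$ lie in $[cn_h,Kn_h]$. The same holds for $B_h'$.
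\end{lemma}
\begin{proof}
If subject $i$ were assigned uniformly at random, the expected increase of \eqref{eq:pot} would be $(1-1/J)\|\B w_i\|^4\le L^4a^2$. The greedy choice does no worse, so the final value is at most $L^4a^2n$. Each retained summand is thus at most $2L^4a^2n/J$. By \eqref{eq:size}, this is at most $\{n/(2LJ)\}^2$. By B2, the Gram matrix of a retained group then has eigenvalues in $[n/(2LJ),2Ln/J]$. It remains to note that $n_h\le n\lceil N/h^2\rceil/N\le2n_h$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let the $e_i$ satisfy B1. Let $\B t_i\in\mathbb R^a$ be nonrandom, with $\sum_i\B t_i\B t_i\T\preceq(K/n')\B I$ and $\|\B t_i\|\le K\sqrt a/n'$. If $x\ge0$ and $a(a+x)\le n'$, then
\[
P\Big\{\Big\|\sum_ie_i\B t_i\Big\|>K'\sqrt{(a+x)/n'}\Big\}\le e^{-x}.
\]
If also $x\ge1$, then $\|\sum_ie_i\B t_i\|_{L^x}\le K'\sqrt{(a+x)/n'}$. Here $K'$ depends only on $K$ and $L$.
\end{lemma}
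\begin{proof}
Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^a$ points. For every $x\ge0$, the norm exceeds a constant multiple of $\sqrt{(a+x)/n'}+\sqrt a\,(a+x)/n'$ with probability at most $e^{-x}$. Integration gives a bound of the same form for the $L^x$ norm. The first term dominates when $a(a+x)\le n'$.
\end{proof}

We also use the Marcinkiewicz--Zygmund inequality. For independent centered vectors $\B Y_j$ in a Euclidean space and $m\ge2$,
\begin{equation}\label{eq:mz}
\Big\|\sum_j\B Y_j\Big\|_{L^m}\le2\sqrt m\Big(\sum_j\|\B Y_j\|_{L^m}^2\Big)^{1/2}.
\end{equation}
This form follows from symmetrization and the inequalities of Kahane--Khintchine and Minkowski.

\subsection{Analysis of the Bias Correction}

Let $I^*$ be a set of size $s_u$ containing the nonzero rows of $\B U^*$. Fix an outcome and a set $S\in\cS$ with $S\supseteq I^*$. Let $\bs\gamma^*$ be the true coefficient vector and put $\bs\xi=\bs\gamma^*-\wt{\bs\gamma}$. Write $\E_0$ for expectation given the responses in $B_0$.

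\begin{lemma}\label{lem:bias}
The following statements hold, and so do their analogues for $\wh{\bs\gamma}'$.
\begin{enumerate}[(a)]
\item $\bs\xi$ obeys both bounds of Lemma \ref{lem:conc} with $n'=n$, for $x\le8mN$.
\item $\|\E_0\wh{\bs\gamma}-\bs\gamma^*\|_{L^2}\le2^{-N}$.
\item $\wh{\bs\gamma}-\bs\gamma^*=\B H_1^{-1}\sum_{i\in B_1}\B w_ie_i+\bs\rho$, where $\|\bs\rho\|_{L^{4m}}\le K\sqrt{\ell/(mn)}$. Moreover, $\|\wh{\bs\gamma}-\bs\gamma^*\|_{L^{4m}}\le K\sqrt{\ell/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The feasible set of \eqref{eq:pilot} is convex and contains $\bs\gamma^*$. On this set the Hessian of the objective is at least $cn\B I$. Comparing the objective at $\wt{\bs\gamma}$ and $\bs\gamma^*$ gives
\begin{equation}\label{eq:basic}
\|\bs\xi\|\le\frac Kn\Big\|\sum_{i\in B_0}\B w_ie_i\Big\| .
\end{equation}
Since $a(a+8mN)\le8a\ell N\le n$, part (a) follows. We prove the other parts in four steps.

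\paragraph{Step 1: size of the terms.}
For complex numbers $\alpha_i$ and $\bs\omega\in\mathbb C^a$, Lemma \ref{lem:blocks} and B3 give
\begin{equation}\label{eq:op}
\Big\|\B H_h^{-1}\sum_{i\in B_h}\alpha_i\B w_i\B w_i\T\bs\omega\Big\|\le K\max_i|\alpha_i|\,\|\bs\omega\| .
\end{equation}
Cauchy's estimate gives $|b^{(t+1)}|/t!\le L^t$ on $T$, and $\|\B w_i\|\le L\sqrt a$. Hence the multilinear map $F_{h,t}$ has norm at most $(K\sqrt a)^{t-1}$.

Unfolding \eqref{eq:rec} expresses $\B G_{h,\nu}$ as a signed sum over plane rooted trees with $\nu$ leaves in which every internal vertex has at least two children. Such a tree has fewer than $2\nu$ vertices, so there are at most $16^\nu$ of them. The numbers $t$ of children of its internal vertices satisfy $\sum(t-1)=\nu-1$. Therefore, for some $R=K\sqrt a\ge1$ and arbitrary complex inputs,
\begin{equation}\label{eq:tree}
\|\B G_{h,\nu}\|\le R^{\nu-1}\|\B g_h\|\cdots\|\B g_{h+\nu-1}\| .
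\end{equation}

\paragraph{Step 2: cancellation.}
Define
\[
f_h(\bs\omega)=\B H_h^{-1}\sum_{i\in B_h}\B w_i\{b'(\wt\theta_i+\B w_i\T\bs\omega)-b'(\wt\theta_i)\}.
\]
Near zero, $f_h(\bs\omega)=\bs\omega+\sum_{t\ge2}F_{h,t}[\bs\omega,\dots,\bs\omega]$. Let $\bar{\B G}_{h,\nu}(\bs\omega)$ be the result of \eqref{eq:rec} when every $\B g_h$ is replaced by $f_h(\bs\omega)$. By \eqref{eq:tree}, it is $O(\|\bs\omega\|^\nu)$. Given the responses in $B_0$, the $\B g_h$ are independent with means $f_h(\bs\xi)$. Multilinearity therefore gives
\[
\E_0\wh{\bs\gamma}-\bs\gamma^*=\Psi(\bs\xi),\qquad\Psi(\bs\omega):=\sum_{\nu=1}^N\bar{\B G}_{1,\nu}(\bs\omega)-\bs\omega .
\]
We claim that, whenever $h+\nu-1\le N$,
\begin{equation}\label{eq:cancel}
\sum_{\nu'=1}^{\nu}\bar{\B G}_{h,\nu'}(\bs\omega)=\bs\omega+O(\|\bs\omega\|^{\nu+1})\qquad(\bs\omega\to\B0).
\end{equation}
We use induction on $\nu$, for all $h$ at once. The case $\nu=1$ is clear. For $\nu\ge2$, the left side equals
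\[
f_h(\bs\omega)-\sum_{t=2}^\nu\ \sum_{\nu_1+\dots+\nu_t\le\nu}F_{h,t}\big[\bar{\B G}_{h,\nu_1},\dots,\bar{\B G}_{h+\nu_1+\dots+\nu_{t-1},\nu_t}\big].
\]
Fix $t$ and $\nu_1,\dots,\nu_{t-1}$, and let $\sigma\ge1$ be the sum of these $t-1$ indices. By the induction hypothesis, summing the last argument over $\nu_t\le\nu-\sigma$ gives $\bs\omega+O(\|\bs\omega\|^{\nu-\sigma+1})$. The other arguments have total order $\sigma$. We may thus replace the last argument by $\bs\omega$, at a cost of $O(\|\bs\omega\|^{\nu+1})$.

A sum over $\nu_1+\dots+\nu_{t-1}\le\nu-1$ remains. We treat its arguments in the same way, from right to left. At each stage the upper limit has dropped by one and one more argument equals $\bs\omega$, so the cost is again $O(\|\bs\omega\|^{\nu+1})$. The inner sum is therefore $F_{h,t}[\bs\omega,\dots,\bs\omega]+O(\|\bs\omega\|^{\nu+1})$. The series for $f_h$ now gives \eqref{eq:cancel}.

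\paragraph{Step 3: the bias.}
By \eqref{eq:op} and B3, there is a constant $K_1\ge1$ such that $\|f_h(\bs\omega)\|\le K_1\|\bs\omega\|$ for complex $\bs\omega$ with $\|\bs\omega\|<1/(L^2\sqrt a)$. The same bound holds at $\bs\omega=\bs\xi$, whatever its size, because $\wt\theta_i$ and $\theta_i^*$ both lie in $T$. Put $R_1=2\max(K_1R,L^2\sqrt a)$. At all these points, \eqref{eq:tree} gives
\begin{equation}\label{eq:Psi}
\|\Psi(\bs\omega)\|\le\|\bs\omega\|+\sum_{\nu=1}^N2^{-\nu}(R_1\|\bs\omega\|)^\nu .
\end{equation}
Thus $\Psi$ is holomorphic and bounded by $2$ on the ball of radius $1/R_1$. By \eqref{eq:cancel}, it vanishes to order $N+1$ at the origin. If $R_1\|\bs\xi\|\le1$, the Schwarz lemma on the complex line through $\bs\xi$ yields
\[
\|\Psi(\bs\xi)\|\le2(R_1\|\bs\xi\|)^{N+1}.
\]
If $R_1\|\bs\xi\|>1$, this inequality follows directly from \eqref{eq:Psi}. Part (a) and \eqref{eq:size} now give
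\[
\|\Psi(\bs\xi)\|_{L^2}\le2\big(R_1\|\bs\xi\|_{L^{2N+2}}\big)^{N+1}\le2(Ka\ell N/n)^{(N+1)/2}\le2^{-N},
\]
which is (b).

\paragraph{Step 4: the fluctuation.}
We have $\bs\rho=f_1(\bs\xi)-\bs\xi+\sum_{\nu=2}^N\B G_{1,\nu}$. By \eqref{eq:op} and the bound on $b'''$, $\|f_1(\bs\xi)-\bs\xi\|\le K\sqrt a\|\bs\xi\|^2$. This term has $L^{4m}$ norm at most $K\sqrt a\,\ell/n$.

Since $a(a+4m)\le n/N\le n_h$, Lemma \ref{lem:conc} applies conditionally to $\B g_h-f_h(\bs\xi)$. For $h\le\nu$, the conditional $L^{4m}$ norm of $\B g_h$ is thus at most $K(\|\bs\xi\|+\sqrt{\ell/n_\nu})$. By (a) and $\nu\le\min(\nu^2,N)$, we also have $\|\bs\xi\|_{L^{4m\nu}}\le K\sqrt{\ell/n_\nu}$. Conditional independence and \eqref{eq:tree} then give, for $2\le\nu\le N$,
\[
\|\B G_{1,\nu}\|_{L^{4m}}\le R^{\nu-1}\Big(K\sqrt{\frac\ell{n_\nu}}\Big)^\nu
\le\frac{K^2R\ell\nu^2}n\Big(KR\sqrt{\frac{\ell N}n}\Big)^{\nu-2}.
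\]
The quantity in the last parentheses is at most $1/2$ by \eqref{eq:size}. Summing over $\nu$ gives $\|\bs\rho\|_{L^{4m}}\le K\sqrt a\,\ell/n$. This is at most $K\sqrt{\ell/(mn)}$, because $a\ell m\le n$. Lemma \ref{lem:conc} bounds the linear term, and (c) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pfmain}

\paragraph{A fixed set of predictors.}
Let $S\supseteq I^*$. We first show that
\begin{equation}\label{eq:Merr}
\|\wh{\B M}_S-\B M^*\|_{L^m}\le K\Delta .
\end{equation}
Put $\bs\zeta_j=\wh{\B c}_j-\B c_j^*$ and $\bs\zeta_j'=\wh{\B c}_j'-\B c_j^*$. The triples $(\chi_j,\bs\zeta_j,\bs\zeta_j')$ are independent over $j$. The error in \eqref{eq:Merr} is the symmetric part of $\B Q_1+\B Q_2+\B Q_3$, where
\[
\B Q_1=\sum_j(\chi_j-1)\B c_j^*\B c_j^{*\rm T},\quad
\B Q_2=\sum_j\chi_j(\bs\zeta_j+\bs\zeta_j')\B c_j^{*\rm T},\quad
\B Q_3=\sum_j\chi_j\bs\zeta_j\bs\zeta_j'^{\rm T}.
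\]
We use the elementary bounds $\psi\ge\min(s_v,\sqrt q)\log2$ and $\psi\ge(s_v/2)\log(q/s_v^2)$.

The term $\B Q_1$ vanishes if $s_v^2\ge q$. Otherwise it has at most $s_v$ nonzero summands, and $\chi_j=0$ implies $\|\B c_j^*\|\le\tau+\|\bs\xi_j\|$. Hence
\[
\|\B Q_1\|_{L^m}\le Ks_v(\tau^2+\ell/n)\le K\ell\psi/n .
\]

For $\B Q_2$, write
\[
\sum_j\chi_j\bs\zeta_j\B c_j^{*\rm T}=\sum_kd_k^*\Big(\sum_j\chi_jv_{jk}^*\bs\zeta_j\Big)\B u_k^{*\rm T},\qquad\|\B u_k^*\|\le\sqrt L,
\]
and split each $\bs\zeta_j$ as in Lemma \ref{lem:bias}(c). Condition on the pilot responses of all the outcomes. The linear part of the inner sum has coefficient vectors $\chi_jv_{jk}^*\B H_{1,j}^{-1}\B w_i$. They satisfy the conditions of Lemma \ref{lem:conc} with $n'=n$, since $\|\B v_k^*\|=1$. This part therefore has $L^m$ norm at most $K\sqrt{\ell/n}$. Next, Lemma \ref{lem:bias}(b) gives $\|\E\chi_j\bs\rho_j\|\le2^{-N}$, because $\chi_j$ depends only on the pilot. By \eqref{eq:mz},
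\[
\Big\|\sum_j\chi_jv_{jk}^*\bs\rho_j\Big\|_{L^m}\le\sqrt q\,2^{-N}+K\sqrt m\sqrt{\ell/(mn)}\le K\sqrt{\ell/n}.
\]
The same argument applies to $\bs\zeta_j'$, so $\|\B Q_2\|_{L^m}\le K(\sum_kd_k^*)\sqrt{\ell/n}$.

For $\B Q_3$, the vectors $\bs\zeta_j$ and $\bs\zeta_j'$ are independent given the pilot responses. Lemma \ref{lem:bias}(b) thus gives $\|\E\B Q_3\|\le q4^{-N}\le1/n$. If $s_v^2<q$ and $\B c_j^*=\B0$, Lemma \ref{lem:bias}(a) gives $P(\chi_j=1)\le(s_v^2/q)^m$ for large $A$. In both screening regimes it follows that $\sum_j\|\chi_j\|_{L^{2m}}^2\le2\min(q,s_v^2)\le K\psi^2$. By \eqref{eq:mz} and H\"older's inequality,
\[
\|\B Q_3\|_{L^m}\le\frac1n+K\sqrt m\Big(\sum_j\|\chi_j\|_{L^{2m}}^2\|\bs\zeta_j\|_{L^{4m}}^2\|\bs\zeta_j'\|_{L^{4m}}^2\Big)^{1/2}\le\frac{K\sqrt m\,\ell\psi}n .
\]
This proves \eqref{eq:Merr}.

\paragraph{The selected set.}
Let $D=\max_{S\supseteq I^*}\|\wh{\B M}_S-\B M^*\|$. Since $|\cS|^{1/m}\le e$, \eqref{eq:Merr} gives $\|D\|_{L^2}\le\|D\|_{L^m}\le K\Delta$. We have $\|\wh{\B M}^{I^*}-\B M^*\|\le D$. The criterion in step (2) is therefore at most $2D$ at $I^*$, and hence also at $\wh I$. Taking $S\in\cS$ with $S\supseteq\wh I\cup I^*$, we obtain
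\[
\|\wh{\B M}^{\wh I}-\B M^*\|\le\|\wh{\B M}^{\wh I}-\wh{\B M}_S\|+\|\wh{\B M}_S-\B M^*\|\le3D .
\]

\paragraph{Parts i and ii.}
Restrict $\wh{\B M}^{\wh I}$ and $\B M^*$ to this $S$, and multiply them on both sides by $\bs\Gamma_{SS}^{1/2}$. The resulting symmetric matrices differ by at most $3LD$. The images of the $\wh{\B u}_k$ and $\B u_k^*$ under $\bs\Gamma_{SS}^{1/2}$ are orthonormal eigenvectors, with eigenvalues $\wh\mu_k$ and $d_k^{*2}$. All other eigenvalues are zero. Weyl's inequality, followed by taking positive parts, gives $|\wh d_k^{\,2}-d_k^{*2}|\le3LD$. This proves part ii.

If $3LD<\delta_k$, then $\wh\mu_k>0$, so it is the $k$th eigenvalue of the first matrix. By \citet[Corollary 1]{yws}, the $k$th unit eigenvectors of two symmetric matrices differ, up to sign, by at most $2^{3/2}$ times the norm of the perturbation divided by the gap of the unperturbed matrix. Hence $\|\wh{\B u}_k-\B u_k^*\|\le KD/\delta_k$. If $3LD\ge\delta_k$, the same bound holds because both vectors have norm at most $\sqrt L$. This proves part i.

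\paragraph{Part iii.}
The vectors $\bar{\B c}_j$ and $\B c_j^*$ are supported on a common member of $\cS$. The argument for \eqref{eq:basic} bounds the error of $(\wh{\bs\beta}_j,\bar{\B c}_j)$ by $Kn^{-1}\max_{S\in\cS}\|\sum_{i\in\Omega_j}\B w_ie_{ij}\|$. Apply Lemma \ref{lem:conc} at level $x+\log q+\log|\cS|\le m+N$, and take a union bound over $j$ and $S$. This gives the claim for $\wh{\bs\beta}_j$ and the same bound for $\bar{\B c}_j$. Finally, $d_k^*v_{jk}^*=\B c_j^{*\rm T}\bs\Gamma\B u_k^*$, so the Cauchy--Schwarz inequality gives
\[
|\check v_{jk}-d_k^*v_{jk}^*|\le\sqrt L\|\bar{\B c}_j-\B c_j^*\|+L\|\B c_j^*\|\,\|\wh{\B u}_k-\B u_k^*\| .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Set the intercept of outcome $j$ to the midpoint $\theta_j^0$ of $T_j$, and its other control coefficients to zero. Let $\B u_0$ and $\B u_0'$ be $\bs\Gamma$-orthonormal, with $\B u_0$ supported on the first coordinate and $\B u_0'$ on the first two. It suffices to prove the bound for each of the two terms separately.

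\paragraph{The first term.}
Put $\ell_0=s_u\log(ep/s_u)$. By the Varshamov--Gilbert bound, there are at least $\max(2,e^{c\ell_0})$ unit vectors $\bs\omega$ at mutual distance at least $c$, each with at most $s_u-1$ nonzero entries and with first entry zero. Let $\B v$ be a unit vector with $s_v$ equal nonzero entries, and consider
\[
\B C_{\bs\omega}=(2d\B u_0+\epsilon\bs\omega)\B v\T,\qquad\epsilon^2=c_0\min(d^2,\ell_0/n),
\]
where $c_0$ is small. The only nonzero singular value lies in $[d,3d]$. The entries of $\B X\B C_{\bs\omega}$ are at most $K(d/\sqrt{s_v}+\epsilon\sqrt{s_u})\le1/(2L)$ in absolute value. These parameters thus belong to $\mathcal P(d)$.

Each left singular vector is bounded, and its first entry is bounded away from zero. Dividing its other entries by the first gives $\epsilon\bs\omega/(2du_{0,1})$. The singular vectors are therefore $c\epsilon/d$ apart, even up to sign. The pairwise Kullback--Leibler divergences are at most $Kn\epsilon^2\le Kc_0\ell_0$. Fano's lemma, or the two-point bound if there are only two vectors \citep[Chapter 2]{tsy}, gives $\mathcal R(d)\ge c\epsilon/d$.

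\paragraph{The second term.}
Put $s_1=\lceil s_v/2\rceil$, $s_2=\lfloor s_v/2\rfloor$ and $\epsilon^2=c_0\min(d^2,\psi/n)/s_v$. Under the null, the first $s_1$ columns equal $2d\B u_0/\sqrt{s_1}$ and the others are zero. Under the alternative, a uniformly random set of $s_2$ of the other $q-s_1\ge q/3$ columns is changed to $\pm\epsilon(\B u_0+\B u_0')/\sqrt2$, with independent fair signs.

Let $\kappa=s_2\epsilon^2\le d^2$. In the basis $(\B u_0,\B u_0')$, every alternative has
\[
\B M^*=\begin{pmatrix}4d^2+\kappa/2&\kappa/2\\\kappa/2&\kappa/2\end{pmatrix}.
\]
All these parameters belong to $\mathcal P(d)$. The leading eigenvector makes the angle $\frac12\arctan\{\kappa/(4d^2)\}\ge c\kappa/d^2$ with that of the null.

It remains to bound the $\chi^2$ divergence between the mixture and the null. Put $t_i=\epsilon\B x_i\T(\B u_0+\B u_0')/\sqrt2$, so that $|t_i|\le K\epsilon\le1/(4L)$. For column $j$ and signs $\sigma,\sigma'$, the null expectation of the product of the two likelihood ratios is $e^\Lambda$, where
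\[
\Lambda=\phi_j^{-1}\sum_{i\in\Omega_j}\big\{b_j(\theta_j^0+(\sigma+\sigma')t_i)-b_j(\theta_j^0+\sigma t_i)-b_j(\theta_j^0+\sigma't_i)+b_j(\theta_j^0)\big\}.
\]
We have $|\Lambda|\le x:=Kn\epsilon^2$. The average of each summand over the four sign pairs is one quarter of a fourth difference of $b_j$ with step $t_i$. The average of $\Lambda$ is hence $O(n\epsilon^4)$, which is at most $x^2$ for large $K$. So the average of $e^\Lambda$ is at most
\[
1+x^2+(e^x-1-x)\le1+2(e^x-1)^2 .
\]
A column that is changed in at most one of two independent draws contributes the factor one. The number of columns changed in both is hypergeometric. Its exponential moments are at most those of the corresponding binomial \citep[Theorem 4]{hoef}. Consequently
\[
1+\chi^2\le\exp\{6s_v^2(e^x-1)^2/q\}.
\]
Now $x\le Kc_0\log(1+\sqrt q/s_v)$, so $e^x-1\le Kc_0\sqrt q/s_v$ when $Kc_0\le1$. For small $c_0$ we get $\chi^2\le1$, and the total variation distance is at most $1/2$. The two-point bound gives $\mathcal R(d)\ge c\kappa/d^2\ge c\min\{1,\psi/(nd^2)\}$. \qed

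\subsection{Proof of Theorem \ref{th:range}}

In the three-group design, the natural parameters $(\theta_1,\theta_2,\theta_3)$ of an outcome in the three groups may be chosen freely, and its coefficient vector is $\frac13\sum_g\theta_g\B x_{(g)}$. Give half of the outcomes the parameters $(0,1,0)$, and the other half $(t_j,0,0)$ with $t_j\in[0,1]$. If $\rho$ is the average of the $t_j^2$, then
\[
\B M^*=\frac q{18}\big(\B x_{(2)}\B x_{(2)}\T+\rho\,\B x_{(1)}\B x_{(1)}\T\big).
\]
Here $d_1^{*2}\le q/6$ and $\delta_1=(q/9)(1-\rho+\rho^2)^{1/2}\ge q/11$, so the parameters belong to $\mathcal P(d)$. The angle between the lines spanned by $\B u_1^*$ and $\B x_{(2)}$ is $\frac12\arg(1+\rho e^{2\pi{\rm i}/3})\in[0,\pi/6]$. Its derivative in $\rho$ is at least $\sqrt3/4$. It is thus enough to show that $\rho$ cannot be estimated to within $ce^{-4n}$.

Let $R$ be the even integer with $n/3<R\le n/3+2$, and note that $R\le n$. Put $p_l=1/2+l/(5R)$ for $l=0,\dots,R$. Define two priors on $t$, each giving mass $2^{1-R}\binom Rl$ to $\operatorname{logit}(p_l)\in[0,1]$. The first uses the even $l$ and the second the odd $l$.

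For any function of the success probability, the two prior means differ by $2^{1-R}$ times an $R$th finite difference of that function. The likelihood of one outcome is a polynomial of degree $n/3<R$ in the success probability of group 1. If the $t_j$ are drawn independently, the two priors therefore give exactly the same distribution of the data.

On the other hand, $t^2=f(p_l)$ with $f(z)=4\operatorname{artanh}^2(2z-1)$. The power series of $\operatorname{artanh}^2$ has nonnegative coefficients, and its $R$th coefficient is at least $1/R$. Hence $f^{(R)}\ge4\cdot2^RR!/R$ on $[1/2,1)$. By the mean value theorem for finite differences, the two prior means of $t^2$ differ by at least
\[
\frac{8\,R!}{R(5R)^R}\ge\frac8R(5e)^{-R}\ge e^{-4n}.
\]
Under either prior, $\rho$ has variance at most $1/(2q)$. For $q\ge32e^{8n}$, it therefore lies within $e^{-4n}/4$ of its mean with probability at least $3/4$. The two corresponding sets of directions are $ce^{-4n}$ apart. Any estimator has the same distribution under both priors. With probability at least $1/2$, it is at least half this distance from a particular one of the two sets. Under the corresponding prior, its error is at least $ce^{-4n}$ with probability at least $1/4$. \qed

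\subsection{Proof of Proposition \ref{prop}}

\paragraph{Part i.}
Near $\B u_1^*$, the direction of $\B u$ has the smooth coordinate
\[
\alpha=\B u\T(\B x_{(3)}-\B x_{(2)})/\B u\T(\B x_{(1)}-\B x_{(2)}),
\]
whose true value is $1/2$. Put $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,1-\alpha,-1)$. For given $\alpha$, the model restricts the three natural parameters of each outcome only by $\sum_g\alpha_g\theta_g=0$.

Let $\bar{\B y}$ be the vector of group means of an outcome, and let $\bs\mu=(1/4,1,1/2)$. The stationarity equations for its intercept and loading are
\[
e^{\theta_g}=\bar y_g-\kappa\alpha_g,\qquad\sum_g\alpha_g\log(\bar y_g-\kappa\alpha_g)=0,
\]
where $\kappa$ is a multiplier. By strict convexity and the implicit function theorem, the solution is unique and smooth on a fixed neighborhood of $(\alpha,\bar{\B y})=(1/2,\bs\mu)$. Since $\log q=o(n)$, all the $\bar{\B y}_j$ lie in the required ball with probability tending to one. Stationarity in $\alpha$ then reads $\sum_jg(\alpha,\bar{\B y}_j)=0$, where $g=\kappa(\theta_1-\theta_2)$. We set $g=0$ when $\bar{\B y}$ is outside the ball.

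We compute $\E g$ at $\alpha=1/2$. Put $\epsilon_g=\bar y_g-\mu_g$, which has variance $3\mu_g/n$, and $W=\sum_g\alpha_g^2/\mu_g=13/4$. Taylor expansion gives $\kappa=\kappa_1+\kappa_2+O(\|\bs\epsilon\|^3)$, where
\[
\kappa_1=\frac1W\sum_g\frac{\alpha_g\epsilon_g}{\mu_g},\qquad
\kappa_2=-\frac1{2W}\sum_g\frac{\alpha_g(\epsilon_g-\kappa_1\alpha_g)^2}{\mu_g^2}.
\]
The variable $\epsilon_g-\kappa_1\alpha_g$ is uncorrelated with $\kappa_1$ and has variance $3(\mu_g-\alpha_g^2/W)/n$. The first-order change in $\theta_g$ is proportional to this variable, so it does not contribute at order $1/n$. Using $\sum_g\alpha_g/\mu_g=1/2$ and $\sum_g\alpha_g^3/\mu_g^2=-15/8$, we find
\[
\E g(1/2,\bar{\B y})=-(\log4)\,\E\kappa_2+O(n^{-3/2})=\frac{84\log4}{169\,n}+O(n^{-3/2}).
\]
The variance of $g$ is $O(1/n)$. Because $q/n\to\infty$, the average of the $g(1/2,\bar{\B y}_j)$ is at least $c/n$ with probability tending to one. Since $g$ is uniformly Lipschitz in $\alpha$ on the neighborhood, no root lies within $c'/n$ of $1/2$. Finally, $\alpha$ is locally Lipschitz in $\B u$ and does not depend on its sign, which proves the claim.

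\paragraph{Part ii.}
Choose an interior point $\theta_0$ with $b'''(\theta_0)\ne0$. For a small fixed $d>0$, take both intercepts equal to $\theta_0+d$, and take the layers
\[
\B C_1^*=\sqrt2\,d\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
\B C_2^*=\frac d{\sqrt2}\begin{pmatrix}0&0\\1&-1\end{pmatrix}.
\]
The singular values are $2d$ and $d$. With $h=\sqrt3\,d/2$, the first outcome has natural parameters $(\theta_0+h,\theta_0-h,\theta_0+3d)$. For small $d$,
\begin{equation}\label{eq:nonzero}
2b'(\theta_0)-b'(\theta_0+h)-b'(\theta_0-h)\ne0 .
\end{equation}

Consider a local minimizer with $\|\wh{\B C}-\B C_1^*\|\le\epsilon$, where $\epsilon\le d$. For each outcome, the intercept equation says that the three residuals $b'(\wh\theta_g)-\bar y_g$ sum to zero. As $b'$ is increasing, all the fitted natural parameters lie within $O(d)+o_p(1)$ of $\theta_0$. The gradient of the likelihood term is therefore $O(n)$ with probability tending to one.

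Rescaling a row or a column preserves rank one, and the penalty is differentiable along such a path. Stationarity under rescaling of the second row gives $\lambda_{21}|\wh c_{21}|=O(n\epsilon)$. Now rescale the first column, and note that $\wh c_{11}$ is bounded away from zero. It follows that the derivative of the likelihood term in $c_{11}$ is $O(n\epsilon)+o_p(n)$. The residuals $\rho_g$ of the first outcome thus satisfy
\[
\rho_1+\rho_2+\rho_3=0,\qquad2\rho_3-\rho_1-\rho_2=O(\epsilon)+o_p(1).
\]
Hence $\rho_3$ and $\rho_1+\rho_2$ are both $O(\epsilon)+o_p(1)$. The first fact gives $\wh\theta_3=\theta_0+3d+O(\epsilon)+o_p(1)$. Since $\wh{\B C}$ is within $\epsilon$ of $\B C_1^*$, both $\wh\theta_1$ and $\wh\theta_2$ equal $\theta_0+O(\epsilon)+o_p(1)$. The second fact then says that the left side of \eqref{eq:nonzero} is $O(\epsilon)+o_p(1)$. All these remainders are uniform over the local minimizers considered. For a sufficiently small fixed $\epsilon=c_2$, this is impossible with probability tending to one. \qed

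\end{document}
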